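# A Tight Sherali-Adams Threshold for the Khot-Vishnoi Instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khot and Saket showed that the Khot-Vishnoi instances of MAXIMUM CUT keep their integrality gap when the basic SDP is strengthened by $(\log\log\log n)^{1/6}$ Sherali-Adams rounds. We determine, up to a constant factor, how many rounds these instances survive.

Let $N$ be the number of labels and $\eta\le 1/4$ the noise rate of the underlying UNIQUE GAMES instance. Fix $\varepsilon>0$, and assume that $\eta\log N$ exceeds a constant depending on $\varepsilon$. We show that $O_\varepsilon(1/\eta)$ rounds of the Sherali-Adams *linear* program, with no semidefinite constraint, have gap at most $1+\varepsilon$. The SDP with $\Omega_\varepsilon(1/\eta)$ rounds still has gap $\alpha_{GW}^{-1}-\varepsilon$. In this range of parameters the construction can therefore be pushed to $\Theta(\log\log n)$ rounds and no further. We prove analogous upper bounds for UNIQUE GAMES and, with a fixed perturbation parameter, for BALANCED SEPARATOR.

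## 1 Introduction

The instances of Khot and Vishnoi [KV05] are the standard examples on which semidefinite relaxations of cut problems fail. They are built from a UNIQUE GAMES instance with $N$ labels and noise rate $\eta$, whose optimum is at most $N^{-\eta}$. The soundness analysis needs this bound to be small, so we assume throughout that $\eta\log N$ is at least a large constant. The resulting graphs have $n=2^{2N}/N$ vertices, and hence $1/\eta=O(\log\log n)$.

Khot and Saket [KS09] and Raghavendra and Steurer [RS09] showed that such instances withstand a super-constant number of Sherali-Adams rounds on top of the SDP. Every refutation of them that we know of uses positive semidefiniteness. In this paper we locate the number of rounds at which the gap disappears. At that point the linear constraints alone remove it.

### MAXIMUM CUT

Let $\alpha_{GW}\approx0.878$ be the constant of Goemans and Williamson [GW95]. The gap $\alpha_{GW}^{-1}-\varepsilon$ was established for $(\log\log\log n)^{1/6}$ rounds in [KS09], and for $(\log\log n)^{1/4}$ rounds on closely related instances in [RS09].

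**Theorem (Informal).** *Fix $\varepsilon>0$ and let $\eta\log N$ be sufficiently large. On the Khot-Vishnoi* MAXIMUM CUT *instance, $O(1/\eta)$ rounds of the Sherali-Adams LP have gap at most $1+\varepsilon$. The SDP with $\Omega(1/\eta)$ rounds has gap at least $\alpha_{GW}^{-1}-\varepsilon$.*

For the choice $\eta=(\log N)^{-0.99}$ made in [KS09], the threshold is $\Theta((\log\log n)^{0.99})$. For the smallest admissible $\eta$ it is $\Theta(\log\log n)$. For constant $\eta$, a linear program of polynomial size determines the optimum within $1+\varepsilon$.

The Sherali-Adams constraints serve in [KS09] to make small sub-metrics embed isometrically into $\ell_1$. On these instances they turn out to be exponentially stronger than that requirement. The gap survives $\ell_1$-embeddability of all sets of $2^{\Omega(1/\eta)}$ points. Lower bounds of the form $\exp(\eta^{-\Omega(1)})$ for local embeddability go back to [RS09]. Our upper bound shows that they have no Sherali-Adams counterpart here.

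### UNIQUE GAMES and BALANCED SEPARATOR

**Theorem (Informal).** *Fix $\varepsilon>0$ and let $\eta\log N$ be sufficiently large. After $O(1/\eta)$ rounds, the Sherali-Adams LP has value at most $\varepsilon$ on the Khot-Vishnoi* UNIQUE GAMES *instance. For every fixed perturbation parameter, it has gap at most $3/2+\varepsilon$ on the* BALANCED SEPARATOR *instance.*

The best earlier bound we know for refuting the UNIQUE GAMES instance by Sherali-Adams rounds is $\mathrm{polylog}(n)$ rounds *together with* the SDP ([BRS11], as discussed in [BGH+12, Section 1.1]). We reduce this exponentially and drop the SDP. The SPARSEST CUT instance of [KS09] lets the perturbation parameter vary with $n$, and we do not treat that case.

### Other LP and SDP Hierarchies

The Lasserre hierarchy refutes the UNIQUE GAMES instance in constant degree [BBH+12]. It also closes the MAXIMUM CUT gap, by work of O'Donnell and Zhou [OZ13] and De, Mossel and Neeman [DMN13]. These proofs use squares of polynomials that involve very many variables, which are unavailable to us.

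On general graphs, the Sherali-Adams LP needs $n^{\Omega(1)}$ rounds to beat the factor $1/2$ for MAXIMUM CUT [CMM09]. Upper bounds at that scale were proved in [OS19, HST20]. The short code [BGH+12] gives different instances, which survive $\exp((\log\log n)^{\Omega(1)})$ rounds with the SDP. A recent preprint [Ope26] announces a proof of the Unique Games Conjecture. Our results concern the Khot-Vishnoi family and give no algorithm for general graphs.

## 2 Overview of Our Proof

### High level strategy

A solution to $t$ rounds can answer $t$ *adaptive* queries. We design a procedure that reads $O(1/\eta)$ variables, chosen adaptively from a structure of size exponential in $1/\eta$. The arguments of [OS19, HST20] propagate correlation by reading an entire tree, at a cost exponential in the length of the walk.

### A walk for UNIQUE GAMES

A labeling is a subset $A$ of the $N$-dimensional cube, of measure $1/N$. Split the coordinates at random into $T\approx1/\eta$ blocks. Flipping one block is a typical noise step. Flipping exactly $T/2$ blocks produces an independent point.

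Start in $A$, go through the blocks in order, and flip a block whenever the result stays in $A$. Each step permutes $A$, so the walk remains stationary. If the labeling is very good, most flips succeed, and we find two points of $A$ that are $T/2$ blocks apart. There are at most $4^T$ candidate pairs. Hence two independent points both lie in $A$ with probability $\Omega(4^{-T}/N)$. But this probability equals $1/N^2$, a contradiction. A smoothing step extends the argument to labelings of small constant value.

### Passing to MAXIMUM CUT

A cut defines a function on each cube of the instance. The labels should be the large Fourier coefficients of these functions, and this causes three difficulties.

1. Membership in $A$ can now only be estimated. We organize the walk as a binary tree of involutions, with more accurate tests near the root, so that the total cost stays $O(T)$. This schedule of accuracies is the one used in bounded-error search [HMW03].
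2. A coefficient that appears large locally need not correspond to an actual character. We locate it one bit at a time, as in [GL89], using an integer-valued count to keep errors from accumulating. Linearity testing against locally consistent distributions was studied in [CMS18].
3. We need the Majority is Stablest theorem [MOO10]. We apply it as a black box on a random cube of constant dimension.

### The matching lower bound

We follow the plan of [KS09]: cluster the vertices, label each cluster, and correct the errors. We cluster by sampling coordinates. This makes the errors exponentially small in $1/\eta$, so they can be removed by mixing with the uniform distribution, as in [RS09].

### Organization of the paper

Section 3 gives the definitions and formal statements. Section A develops rules for computing with Sherali-Adams solutions. Section B analyzes the walk and treats UNIQUE GAMES. Sections C and D prove the upper bounds for the cut problems, and Section E proves the lower bounds.

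## 3 Preliminaries

Let $N=2^m$ and $Q=\mathbb F_2^N$, with coordinates indexed by $\mathbb F_2^m$. We write $\mathbf 1$ for the all-ones vector and $x\wedge w$ for the coordinatewise product, and we put $\mathrm{bias}(x)=1-2|x|/N$. For $c\in\mathbb F_2^m$ define
$$h_c(i)=\langle c,i\rangle,\qquad x^c(i)=x(i+c).$$
The vectors $h_c$ form the Hadamard code $\mathrm{Had}\subseteq Q$.

Under the distribution $\nu_p$ on $Q$, the coordinates are independent and equal $1$ with probability $p$. For $e\sim\nu_{(1-\rho)/2}$, the point $x+e$ is *$\rho$-correlated* with $x$. Points whose distribution is unspecified are uniform. Norms and Fourier coefficients refer to the uniform probability measure. Always $0<\eta\le1/4$.

**Definition 1.** The vertices of the UNIQUE GAMES instance $\mathcal U_\eta$ are the cosets $[a]=a+\mathrm{Had}$. A labeling chooses an element $\sigma([a])\in[a]$ of each coset. A random constraint picks $a$ and $e\sim\nu_\eta$, and requires $\sigma([a+e])=\sigma([a])+e$.

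**Definition 2.** The vertices of the graph $\mathcal I_{\eta,\rho}$ are the orbits $[a,x]$ of $Q\times Q$ under the maps $(a,x)\mapsto(a+h_c,x^c)$. A random edge joins $[a+e,x]$ to $[a+e',y]$, where $e,e'\sim\nu_\eta$ are independent and $y$ is $\rho$-correlated with $x$. A random demand pair is $([a,x],[a,x'])$, with $a,x,x'$ independent.

For $\rho<0$, MAXIMUM CUT asks to maximize the weight of the edges cut. For $\rho>0$, BALANCED SEPARATOR asks to minimize this weight while cutting at least $1/3$ of the demand. Any other constant below $1/2$ can be handled in the same way.

These are the instances of [KV05, KS09], obtained by the reduction of [KKMO07]. Those papers discard noise vectors of atypical weight. This changes every objective value by at most $\exp(-\Omega(\eta N))$.

### 3.1 The Relaxations

A *$t$-local assignment* to a set of variables with finite ranges gives a distribution on assignments to every set of at most $t$ variables, with consistent marginals. We call $t$ its level. For $t\ge2$ we consider three optimal values.

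- $\mathsf{LP}_t$ is the optimum over $t$-local assignments, that is, over $t$ Sherali-Adams rounds.
- $\mathsf{SDP}_t$, for a cut problem with variables $y_v\in\{\pm1\}$, also requires unit vectors with $\langle\mathbf w_u,\mathbf w_v\rangle=\mathrm E[y_uy_v]$. This is the relaxation of [KS09].
- $\mathsf{EMB}_t$ is the optimum over unit vectors such that any $t$ of them have the Gram matrix of some $\pm1$ random variables. Every $t$-point sub-metric of $\|\mathbf w_u-\mathbf w_v\|^2$ then embeds isometrically into $\ell_1$.

### 3.2 Our Results

**Theorem 1.** *For every $\varepsilon>0$ there is $C$ such that $\mathsf{LP}_t(\mathcal U_\eta)\le\varepsilon$ whenever $\eta m\ge C$ and $t\ge C/\eta$.*

The order $1/\eta$ is optimal. The labeling procedure of [KS09, Section A.3] can be run with the partition of $\mathbb R^t$ from [CCG+98], whose separation parameter is $O(\sqrt t)$. Edges have average length $O(\sqrt\eta)$ there, so the resulting value is $1-O(\sqrt{t\eta})$.

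**Theorem 2.** *For every $\rho\in(-1,0)$ and $\varepsilon>0$ there are $c,C>0$ such that, if $\eta m\ge C$, the following hold for* MAXIMUM CUT *on $\mathcal I_{\eta,\rho}$.*

1. *If $t\ge C/\eta$, then $\frac{\arccos\rho}{\pi}-\varepsilon\le\mathsf{OPT}\le\mathsf{LP}_t\le\frac{\arccos\rho}{\pi}+\varepsilon$.*
2. *If $2\le t\le c/\eta$, then $\mathsf{SDP}_t\ge\frac{1-\rho}2-\varepsilon$.*
3. *If $2\le t\le2^{c/\eta}$, then $\mathsf{EMB}_t\ge\frac{1-\rho}2-\varepsilon$.*

The informal statement uses the value of $\rho$ that attains $\alpha_{GW}=\min_\rho\frac{2\arccos\rho}{\pi(1-\rho)}$.

**Theorem 3.** *For every $\rho\in(0,1)$ and $\varepsilon>0$ there are $c,C>0$ such that, if $\eta m\ge C$, the following hold for* BALANCED SEPARATOR *on $\mathcal I_{\eta,\rho}$.*

1. *If $t\ge C/\eta$, then $\frac23\cdot\frac{\arccos\rho}{\pi}-\varepsilon\le\mathsf{LP}_t\le\mathsf{OPT}\le\frac{\arccos\rho}{\pi}+\varepsilon$.*
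2. *If $2\le t\le c/\eta$, then $\mathsf{SDP}_t\le\frac{1-\rho}2+\varepsilon$.*
3. *If $2\le t\le2^{c/\eta}$, then $\mathsf{EMB}_t\le\frac{1-\rho}2+\varepsilon$.*

## A Computing with Local Assignments

A $t$-local assignment defines a linear functional $\tilde{\mathrm E}$ on the span of the functions that depend on at most $t$ variables. It is non-negative on each such function that is non-negative.

A *procedure* is a decision tree selected by a random seed, and its *cost* is its depth. The indicator of a leaf depends only on the variables queried along its path. So a procedure of cost at most $t$ has a genuine output distribution, for which we write $\Pr$ and $\mathrm E$. The following rules are immediate.

- **(R1)** A linear identity among the expected outputs of procedures, each of cost at most $t$, holds for $t$-local assignments if it holds for all actual assignments.
- **(R2)** Procedures of total cost at most $t$ can be run together. Pointwise inequalities among their outputs therefore hold in expectation.
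- **(R3)** Conditioning on the seed and transcript of a procedure of cost $q$ leaves a $(t-q)$-local assignment.
- **(R4)** New variables, each computed at cost $q$ from a common seed, form a $\lfloor t/q\rfloor$-local assignment.

### A.1 Sampling

A *density* is a function $P=\mathrm E_\omega X_\omega$ of the assignment, where each *sample* $X_\omega$ is bounded and reads boundedly many variables. Sums and products of densities are densities. An *$M$-estimate* of $P$ is the average of $M$ samples with independent seeds. Part (a) below is the familiar fact that squares of averages are almost non-negative; compare [OS19, HST20, KL26].

**Lemma 4.** *Let $P$ be a density with samples $|X|\le B$. Assume that the level suffices to draw all the samples mentioned.*

*(a) An $R$-estimate $p$ satisfies $\mathrm Ep^2=(1-\frac1R)\tilde{\mathrm E}P^2+\frac1R\mathrm EX^2$. Moreover $-\frac{\mathrm EX^2}{R-1}\le\tilde{\mathrm E}P^2\le\mathrm EX^2$ for $R\ge2$.*

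*(b) Estimates $p,p'$ with independent seeds and at least $q$ samples each satisfy $\mathrm E(p-p')^2\le4B^2/q$.*

*(c) Suppose $\tilde{\mathrm E}P\le\varepsilon$ for every $t_0$-local assignment. With $t_0$ further levels, an $M$-estimate $p$ satisfies $\mathrm E\exp(\lambda(p-\varepsilon))\le\exp(\lambda^2B^2/2M)$ for all $\lambda\ge0$. Hence $\Pr[p>\varepsilon+\gamma]\le\exp(-\gamma^2M/2B^2)$.*

**Proof:** For (a), expand $p^2\ge0$, and use $2XX'\le X^2+X'^2$ for the upper bound. For (b), expansion gives $(1/q_1+1/q_2)(\mathrm EX^2-\tilde{\mathrm E}P^2)$, where $q_1,q_2$ are the two sample sizes. For (c), rule (R3) shows that each sample has mean at most $\varepsilon$ given the earlier ones. Apply Hoeffding's lemma to the samples in turn. ∎

Let $P_\theta$ be a random density with uniformly bounded samples. Applying (a) to $P_\theta-P_{\theta'}$, for independent $\theta,\theta'$, gives an approximate Jensen inequality at level $O(R)$:
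$$\tilde{\mathrm E}(\mathrm E_\theta P_\theta)^2\le\tilde{\mathrm E}\,\mathrm E_\theta P_\theta^2+O(1/R).\tag{1}$$

### A.2 Smoothing

**Lemma 5.** *Let $F$ be a $4(L+1)$-local assignment of numbers in $[-1,1]$ to $Q$. Put $V=\mathrm EF(a)^2$ and $P_a=\mathrm E_{e\sim\nu_\eta}F(a+e)$. If $T\ge L/\eta$, then*
$$\tilde{\mathrm E}\ \mathrm E_{a,\,e\sim\nu_{1/T}}(P_a-P_{a+e})^2\le12V/L.$$

**Proof:** Let $r(u)=\mathrm EF(a)F(a')$, where $a'$ is $\exp(-u)$-correlated with $a$. Then $|r(u)|\le V$. Define $s,s'$ by $\exp(-s)=1-2\eta$ and $\exp(-s')=1-2/T$, so that $Ls'\le s$. Put $d(u)=r(u)-r(u+s')$. The quantity to be bounded is $2d(2s)$.

For $u,v\ge0$, take independent noise vectors $e,e',e''$ with correlations $\exp(-s')$, $\exp(-v)$ and $\exp(-u/2)$. Put $b=a+e''$ and
$$X=F(b)-F(b+e)-F(b+e')+F(b+e+e').$$
Expanding the square gives
$$\tilde{\mathrm E}\,\mathrm E_{a,e,e'}(\mathrm E_{e''}X)^2=4\big(d(u)-d(u+v)\big).$$
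Since $\mathrm EX^2\le16V$, Lemma 4(a) with $R=L+1$ yields $d(u+v)\le d(u)+4V/L$. Sum this over $u=0,s',\dots,(L-1)s'$, always with $u+v=2s$. We obtain $L\,d(2s)\le r(0)-r(Ls')+4V\le6V$. ∎

## B The Walk and the UNIQUE GAMES Instance

### B.1 The walk lemma

**Lemma 6.** *For all $\tau,\beta\in(0,1)$ there are $\gamma\in(0,1)$ and $C\ge1$ such that the following holds. Let $T\ge2$ be a power of two, let $\mu\in(0,1)$, and let $M\ge C(T+\log(1/\mu))$. Let $(P_a)_{a\in Q}$ be densities whose samples lie in $[-1,1]$ and have cost $q$. Write $p_a$ for an $M$-estimate of $P_a$; two estimates in the same event use independent seeds. Suppose that a $CqM$-local assignment satisfies*

*(i) $\Pr[p_a\ge\tau]\le\mu$,*

*(ii) $\Pr[p_a\ge4\tau]\ge\beta\mu$,*

*(iii) $\Pr[p_a\ge\tau,\ |p_a-p_{a+e}|>\gamma]\le\gamma\mu$, where $e\sim\nu_{1/T}$.*

*Then $\Pr[p_a\ge\tau,\ p_b\ge\tau]\ge4^{-T}\beta\mu/2$ for independent $a,b$.*

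**Proof:** We take $\gamma\le\tau/3$ and fix its value at the end.

**A random subcube.** Choose $a_0\in Q$ uniformly, and assign each coordinate independently to one of $T$ blocks. For $y\in\{0,1\}^T$, obtain $a(y)$ from $a_0$ by flipping the blocks $j$ with $y_j=1$. If $y,y'$ are fixed and at distance $d$, then $(a(y),a(y'))$ is distributed as $(a,a+e)$ with $e\sim\nu_{d/T}$. In particular, distance $T/2$ gives independent points.

For each $y$, let $p(y)$ be an $M$-estimate of $P_{a(y)}$. For $0\le\ell\le\log_2T$, let $p_\ell(y)$ be a $q_\ell$-estimate of the same density, where
$$q_\ell=\lceil4\gamma^{-3}(3/2)^\ell\rceil.$$
All seeds are independent and drawn in advance, but an estimate is evaluated only when it is needed. We choose $C$ so that $M\ge q_\ell$ for all $\ell$ and $2\exp(-\gamma^2M/8)\le\gamma\mu$.

Pick $\theta\in[2\tau,3\tau]$ uniformly, and put
$$A=\{y:p(y)\ge\tau\},\qquad B_\ell=\{y:p_\ell(y)\ge\theta\},\qquad A_\ell=A\cap B_\ell.$$
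Let $y$ be uniform, and let $y'$ be either $y$ or its neighbor in a fixed direction. We claim that
$$\Pr[y\in A,\ |p_\ell(y')-p(y')|>2\gamma]\le2\gamma\mu,\tag{2}$$
$$\Pr[y\in A\cap(B_\ell\triangle B_{\ell-1})]\le\frac{2\mu}{\tau\sqrt{q_{\ell-1}}}\qquad(\ell\ge1).\tag{3}$$

For (2), take a fresh $M$-estimate $p'$ of $P_{a(y')}$. The difference $p(y')-p'$ estimates the zero density, so Lemma 4(c) gives $\Pr[|p(y')-p'|>\gamma]\le\gamma\mu$. Conditioned on the computation of $p(y)$, Lemma 4(b) bounds the probability of $|p_\ell(y')-p'|>\gamma$ by $4/(q_\ell\gamma^2)\le\gamma$. Now use (i).

For (3), condition in the same way. The mean of $|p_\ell(y)-p_{\ell-1}(y)|$ is at most $2/\sqrt{q_{\ell-1}}$, and $\theta$ has to fall between these two numbers.

**The involutions.** A *state* consists of a point $y$ and one direction bit $d_I$ for each dyadic interval $I\subseteq[T]$ of length at least two. We say that a state lies in a set if its point does. For a dyadic interval $I$ of length $2^\ell$, define maps $K_I$ and $J_I$ on states as follows.

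- If $I=\{j\}$, then $K_I$ flips $y_j$.
- If $I$ has halves $I',I''$, then $K_I$ applies $J_{I'}$ followed by $J_{I''}$ when $d_I=0$, and applies them in the opposite order when $d_I=1$. It then flips $d_I$.
- If both $s$ and $K_Is$ lie in $B_\ell$, the move is *accepted* and $J_Is=K_Is$. Otherwise $J_Is=s$.

Fix an actual assignment and all the seeds. By induction, $K_I$ and $J_I$ are involutions: flipping $d_I$ reverses the order of the halves, and the acceptance condition is symmetric. Hence, by (R1), replacing a uniform state $s$ by $J_Is$ changes none of the probabilities below. We call this *stationarity*.

Computing $J_{[T]}$ takes $\sum_\ell2q_\ell T/2^\ell=O_\gamma(T)$ samples. Each event below involves $O(1)$ such computations and $O(1)$ of the $M$-estimates, so the level suffices.

The map $K_I$ uses neither $p$ nor $p_\ell$. This gives
$$\Pr[s\in A_\ell,\ J_Is\notin A_\ell]\le\frac{4\mu}{\tau^2q_\ell}.\tag{4}$$
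Indeed, on this event the move is accepted, and the point $y'$ of $K_Is$ satisfies $p(y')<\tau$ and $p_\ell(y')\ge2\tau$. In particular $y'$ differs from the point $y$ of $s$. Condition on the computations of $p(y)$ and $K_Is$. The two estimates at $y'$ still have fresh seeds, so (4) follows from Lemma 4(b) and (i).

**Most flips succeed.** The *trace* of $J_I$ from $s$ is a list of points. It is empty if the move is rejected. For an accepted move with $|I|=1$, it consists of the new point. For any other accepted move, it is the concatenation of the traces of the two halves, in the order of execution. A trace flips one coordinate at a time and flips no coordinate twice.

Call $j\in I$ *good* if the trace flips $j$ and the point reached by this flip lies in $A$. Put
$$u(I,j)=\Pr[s\in A_\ell,\ j\text{ is not good for }J_I\text{ from }s].$$

Suppose first that $I=\{j\}$, and let $y'$ be $y$ with coordinate $j$ flipped. Then $u(I,j)\le\Pr[y\in A_0,\ y'\notin A_0]$. By (iii) and (2), at a cost of $5\gamma\mu$ in probability we may assume that
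$$|p(y)-p(y')|\le\gamma,\qquad|p_0(y)-p(y)|\le2\gamma,\qquad|p_0(y')-p(y')|\le2\gamma.$$
Then $p(y')\ge2\tau-3\gamma\ge\tau$. So $y'\notin A_0$ forces $p_0(y)-5\gamma<\theta\le p_0(y)$. This gives $u(I,j)\le5\gamma\mu+5\gamma\mu/\tau$.

Now let $\ell\ge1$, and condition on $d_I$. Put $s_0=s$, and let $s_1,s_2$ be the states after the first and the second half. Consider the following events:

- $s_0$ or $s_2$ lies in $A\cap(B_\ell\triangle B_{\ell-1})$;
- $s_i\in A_{\ell-1}$ and $s_{i+1}\notin A_{\ell-1}$, for $i=0$ or $i=1$.

If $s_0\in A_\ell$ and none of them occurs, then $s_0,s_1,s_2\in A_{\ell-1}$ and the move is accepted. In that case $j$ is good for $I$ whenever it is good in the execution of the half $I'$ containing it. By stationarity, (3) and (4),
$$u(I,j)\le u(I',j)+O\big(\mu\tau^{-2}q_{\ell-1}^{-1/2}\big).$$
Summing the geometric series gives $u([T],j)\le\kappa\mu$ for every $j$, where $\kappa=O(\gamma/\tau^2)$.

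**Finding a distant pair.** Let $E$ be the event $s\in A_{\log_2T}$. By (ii) and (2), $\Pr[E]\ge(\beta-2\gamma)\mu$. For $i\le T$, let $Z_i$ indicate that $E$ holds and that the trace of $J_{[T]}$ has an $i$-th point, which lies in $A$. Counting good coordinates and using (R1), we get
$$\sum_i\mathrm EZ_i\ge T(\Pr[E]-\kappa\mu).$$
Also $Z_iZ_{i+T/2}\ge Z_i+Z_{i+T/2}-1_E$. So if $\gamma$ is small enough, some $i\le T/2$ satisfies
$$\mathrm EZ_iZ_{i+T/2}\ge\Pr[E]-2\kappa\mu\ge\beta\mu/2.$$
The two points involved are at distance exactly $T/2$. Split the event according to their values $y,y'$. There are at most $4^T$ cases, and by (R2) each has probability at most $\Pr[y,y'\in A]=\Pr[p_a\ge\tau,\ p_b\ge\tau]$. ∎

### B.2 Proof of Theorem 1

Suppose that a local labeling $\sigma$ has value greater than $\varepsilon$. Put $\tau=\varepsilon/8$ and $\beta=4\tau^2$, and take $\gamma$ from Lemma 6. Let $L=\lceil14\gamma^{-3}\rceil$, and let $T$ be the least power of two with $T\ge L/\eta$. Choose $k=2T+O_\varepsilon(1)$ so that
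$$\mu:=2^{-k}/\tau<4^{-T}\beta/2.$$
The assumption on $\eta m$ ensures that $k\le m$. Take $M=O_\varepsilon(T)$ as Lemma 6 requires.

Fix a subgroup $\mathrm{Had}_0$ of index $2^k$ in $\mathrm{Had}$. Let $F(a)$ indicate that $\sigma([a])+a\in\mathrm{Had}_0$. For every actual labeling, $F$ has mean $2^{-k}$ on every coset. A satisfied constraint gives $F(a+e)=F(a)$, and the constraint depends only on $[a]$ and $e$. Hence
$$\mathrm E_{a,\,e\sim\nu_\eta}F(a)F(a+e)\ge\varepsilon2^{-k}.$$

We apply Lemma 6 to $P_a=\mathrm E_{e\sim\nu_\eta}F(a+e)$. Condition (i) is Markov's inequality. Condition (ii) follows from
$$\varepsilon2^{-k}\le\mathrm EF(a)p_a\le4\tau2^{-k}+\Pr[p_a\ge4\tau].$$
For $e\sim\nu_{1/T}$, Lemmas 4(a) and 5 give $\mathrm E(p_a-p_{a+e})^2\le(12/L+2/M)2^{-k}\le\gamma^3\mu$. This implies (iii).

By (R1), independent $a,b$ satisfy $\mathrm Ep_ap_b=4^{-k}$. Thus $\Pr[p_a\ge\tau,\ p_b\ge\tau]\le\mu^2<4^{-T}\beta\mu/2$, contradicting Lemma 6. The argument used $O_\varepsilon(1/\eta)$ levels. ∎

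## C Ruling Out Large Fourier Coefficients

Let $g$ be a local assignment of numbers in $[-1,1]$ to $Q\times Q$, and write $g_a=g(a,\cdot)$. We call $g$

- *invariant* if $g(a+h_c,x^c)=g(a,x)$ for all $a,x,c$;
- *odd* if $g(a,x+\mathbf 1)=-g(a,x)$ for all $a,x$;
- *$(T,\zeta)$-smooth* if $\mathrm E(g(a,x)-g(a+e,x))^2\le\zeta$, where $e\sim\nu_{1/T}$.

Put $U(\phi)=\sum_\chi\hat\phi(\chi)^4$.

**Theorem 7.** *For every $\delta\in(0,1)$ there are $\zeta,C>0$ such that the following holds. Let $T\ge2$ be a power of two with $m\ge CT$. If $g$ is $CT$-local, invariant, odd and $(T,\zeta)$-smooth, then $\tilde{\mathrm E}\,\mathrm E_aU(g_a)\le\delta$.*

### C.1 Estimates behave as they do for actual functions

A *model* consists of a finite $\mathbb F_2$-vector space $\Gamma$, a subspace $H$, a character $\alpha$ of $H$, and two functions $\phi,\phi':\Gamma\to[-1,1]$. The operator
$$\Pi_\alpha\phi(x)=\mathrm E_{z\in H}\,\alpha(z)\phi(x+z)$$
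is the orthogonal projection onto the characters that restrict to $\alpha$.

A *statistic* is a fixed linear combination of $\|\phi-\phi'\|_2^2$ and of the sums
$$\sum_\chi\hat\psi(\chi)^{2d}=\mathrm E_{x_1+\dots+x_{2d}=0}\prod_i\psi(x_i),\qquad\psi\in\{\phi,\Pi_\alpha\phi,\Pi_\alpha\phi'\},\ d\ge1.$$
A statistic is a density. Its seed consists of boundedly many independent uniform elements of $\Gamma$ and of $H$. *Its queries do not depend on $\alpha$.* For $\|\Pi_\alpha\phi\|_2^2$ we use the sample $\alpha(z)\phi(x)\phi(x+z)$.

**Lemma 8.** *Fix finitely many statistics and $\varepsilon>0$. There is $C$ such that the following holds for every subspace $H\subseteq Q$, every character $\alpha$ of $H$, and every $CM$-local assignment of $\phi,\phi'$ on $Q$. Except with probability $C\exp(-M/C)$, the $M$-estimates of the statistics are all within $\varepsilon$ of their values in a single model.*

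**Proof:** Let $\mathcal K$ be the set of vectors of statistics of models. Choose a polynomial $\Psi$ that is within $\varepsilon/8$ of the $\ell_\infty$ distance to $\mathcal K$, on a box containing all possible sample vectors. Let $D$ be its degree, and let $\mathbf P$ be the vector of statistics. Then $\Psi(\mathbf P)$ is a density. Its sample $Y$ takes $D$ independent sample vectors and uses the $i$-th of them for the $i$-th factor of each monomial.

We first show that $\tilde{\mathrm E}\Psi(\mathbf P)\le\varepsilon/4$ at some constant level. Let $\Gamma_0=\mathbb F_2^L\times\mathbb F_2^L$ and $H_0=0\times\mathbb F_2^L$. Define a random linear map $\lambda:\Gamma_0\to Q$ by sending the first $L$ basis vectors to independent uniform points of $Q$, and the others to independent uniform points of $H$. After $2\cdot4^L$ queries we hold an actual model
$$(\Gamma_0,\ H_0,\ \alpha\circ\lambda,\ \phi\circ\lambda,\ \phi'\circ\lambda).$$
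In this model the mean of $Y$ is at most $\varepsilon/8$.

The seed of $Y$ contains boundedly many elements of $\Gamma_0$ and of $H_0$. Except with probability $O(2^{-L})$, the first components of the former are linearly independent, and the latter are linearly independent too. For each such seed, the images under $\lambda$ are independent and uniform in $Q$ and $H$ respectively. Thus $\tilde{\mathrm E}\Psi(\mathbf P)\le\varepsilon/8+O(2^{-L})$, and we fix $L$ large.

Now let $\mathbf p$ be the average of $M$ sample vectors. We use Hoeffding's device for U-statistics [Hoe63]. The value $\Psi(\mathbf p)$ is the average of $Y$ over all $D$-tuples of these vectors. Up to $O(1/M)$, it therefore equals the average, over all orderings of the vectors, of the mean of $Y$ on $\lfloor M/D\rfloor$ consecutive disjoint tuples. Each such mean is an estimate of $\Psi(\mathbf P)$, and so obeys the exponential moment bound of Lemma 4(c). By convexity their average obeys it too. Hence $\Psi(\mathbf p)\le\varepsilon/2$ except with probability $C\exp(-M/C)$. ∎

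### C.2 Counting large coefficients

Put $\tau=\delta/40$, and divide $[5\tau,10\tau]$ into $\lceil1/\tau\rceil$ equal intervals, called windows. For each window $W$ choose two continuous functions $[0,1]\to[0,1]$.

- The function $\psi_W$ equals $0$ to the left of the middle third of $W$, and $1$ to the right of it.
- The function $\psi'_W$ equals $1$ on the middle third of $W$, and $0$ outside the interior of $W$.

Both vanish near $0$. By Weierstrass's theorem, each can be approximated by a polynomial with error at most $u/100$ at every $u\in[0,1]$. Summing these polynomials over the values $u=\hat\phi(\chi)^2$ defines statistics $\mathrm{Cnt}_W(\phi)$ and $\mathrm{Gap}_W(\phi)$. They are within $0.01$ of $\sum_\chi\psi_W(\hat\phi(\chi)^2)$ and $\sum_\chi\psi'_W(\hat\phi(\chi)^2)$ respectively. The polynomials vanish at $0$, so $\mathrm{Cnt}_W$ is exactly additive over functions with disjoint Fourier supports.

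Every model has the following three properties.

**(M1)** If $U(\phi)\ge10\tau$, then some window has $\mathrm{Gap}_W(\phi)\le0.01$ and $\mathrm{Cnt}_W(\phi)\ge0.99$.

Indeed, some squared coefficient is at least $10\tau$. At most $1/(5\tau)$ of them are at least $5\tau$, so the interior of some window contains none.

**(M2)** If $\mathrm{Gap}_W(\phi)\le0.5$ and $\mathrm{Cnt}_W(\Pi_\alpha\phi)\ge0.1$, then $\mathrm{Cnt}_W(\Pi_\alpha\phi)\ge0.99$ and $\|\Pi_\alpha\phi\|_2^2\ge5\tau$.

Indeed, no squared coefficient of $\phi$ lies in the middle third of $W$. So $\mathrm{Cnt}_W(\Pi_\alpha\phi)$ is within $0.01$ of the number of squared coefficients of $\Pi_\alpha\phi$ to the right of it.

**(M3)** $\big|\|\Pi_\alpha\phi\|_2^2-\|\Pi_\alpha\phi'\|_2^2\big|\le2\|\phi-\phi'\|_2$.

### C.3 Proof of Theorem 7

Suppose that $\tilde{\mathrm E}\,\mathrm E_aU(g_a)>\delta$. Put $\beta_0=\delta\tau/8$ and $\beta=\beta_0\tau^2/6$. Take $\gamma$ from Lemma 6, and set $\zeta=\gamma^3/32$. Choose $k=2T+O_\delta(1)\le m$ so that
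$$\mu:=3\tau^{-2}2^{-k}<4^{-T}\beta/2.$$
All estimates below use $M=C'k$ samples. We call a quantity *negligible* if it is at most $2^{O(k)}\exp(-\Omega_\delta(M))$. By taking $C'=C'(\delta)$ large, we make these quantities smaller than any prescribed constant.

Let $H_j$ be the span of $\mathbf 1$ and of the vectors $h_c$, where $c$ ranges over the first $j$ basis vectors of $\mathbb F_2^m$. A character $\alpha$ of $H_j$ is *odd* if $\alpha(\mathbf 1)=-1$. For a given $j$, we estimate a statistic for all odd characters from the same queries. We may thus apply Lemma 8 to all of them at once, with negligible failure probability.

Let $p_{a,\alpha}$ be the estimate of $\|\Pi_\alpha g_a\|_2^2$, for an odd character $\alpha$ of $H_k$. Define the list $\mathcal L_a=\{\alpha:p_{a,\alpha}\ge\tau\}$.

**Step 1: Some character has a large estimate.** In this step we use Lemma 8 with accuracy $\min(\tau,0.01)$. The estimate of $U(g_a)$ is at most $1$ and has mean above $\delta$. So it is at least $\delta/2$ with probability at least $\delta/2$. By (M1), there is a fixed window $W$ such that the following two events hold together with probability at least $\beta_0$:

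- the event $G$ that the estimate of $\mathrm{Gap}_W(g_a)$ is at most $0.1$;
- the event $E_0$ that the estimate of $\mathrm{Cnt}_W(g_a)$ is at least $0.9$.

Let $E_j$ be the event that the estimate of $\mathrm{Cnt}_W(\Pi_\alpha g_a)$ is at least $0.9$ for some odd character $\alpha$ of $H_j$. Different values of $j$ use independent seeds. For $j=0$ this agrees with the definition above, because $g$ is odd.

If $\alpha',\alpha''$ are the two extensions of $\alpha$ to $H_{j+1}$, then
$$\mathrm{Cnt}_W(\Pi_\alpha g_a)-\mathrm{Cnt}_W(\Pi_{\alpha'}g_a)-\mathrm{Cnt}_W(\Pi_{\alpha''}g_a)$$
is the zero density. By Lemma 4(c), its estimate is at most $0.1$ for every $\alpha$, except with negligible probability. On $E_j$, some extension then has estimate at least $0.4$. On $G$, Lemma 8 and (M2) raise this bound to $0.9$.

Thus $\Pr[G\wedge E_j\wedge\neg E_{j+1}]$ is negligible. This event involves only two consecutive values of $j$, so it costs $O(M)$ queries. Adding the $k$ resulting inequalities, and applying the second conclusion of (M2) at $j=k$, we obtain
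$$\Pr[\exists\alpha:\ p_{a,\alpha}\ge4\tau]\ge\beta_0/2.\tag{5}$$

**Step 2: The lists are short.** We have $p_{a,\alpha}=\frac1M\sum_i\alpha(z_i)Y_i$, where $|Y_i|\le1$ and the $z_i\in H_k$ are independent and uniform. Except with negligible probability, every nontrivial character of $H_k$ has average at most $\tau^2/2$ on the $z_i$. In that case Cauchy-Schwarz gives
$$\tau^2|\mathcal L_a|^2\le\frac1M\sum_i\Big(\sum_{\alpha\in\mathcal L_a}\alpha(z_i)\Big)^2\le|\mathcal L_a|+\frac{\tau^2}2|\mathcal L_a|^2.$$
Hence $|\mathcal L_a|\le2\tau^{-2}$. Since always $|\mathcal L_a|\le2^k$, the exceptional event contributes negligibly to the expectations below.

**Step 3: The estimates vary slowly.** Let $e\sim\nu_{1/T}$. By smoothness and Markov's inequality, the estimate of $\|g_a-g_{a+e}\|_2^2$ exceeds $\gamma^2/32$ with probability at most $\gamma$. When it does not, apply (M3) and Lemma 8 with accuracy $\gamma^2/32$. Except with negligible probability, we get $|p_{a,\alpha}-p_{a+e,\alpha}|\le\gamma$ for all $\alpha$. With Step 2 this yields
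$$\mathrm E\,\#\{\alpha\in\mathcal L_a:\ |p_{a,\alpha}-p_{a+e,\alpha}|>\gamma\}\le3\gamma\tau^{-2}.\tag{6}$$

**Step 4: Applying the walk.** Put $\alpha_c(z)=(-1)^{z(c)}$. For uniform $c\in\mathbb F_2^m$, this is uniform among the $2^k$ odd characters of $H_k$. The shift $z\mapsto z^c$ permutes $H_k$, and invariance gives
$$\alpha_0(z)\,g_{a+h_c}(x)\,g_{a+h_c}(x+z)=\alpha_c(z^c)\,g_a(x^c)\,g_a(x^c+z^c).$$
So after a measure-preserving change of seeds, $p_{a+h_c,\alpha_0}$ equals $p_{a,\alpha_c}$.

Apply Lemma 6 with $p_a=p_{a,\alpha_0}$. Replacing $a$ by $a+h_c$, for a uniform $c$, turns each probability in its hypotheses into $2^{-k}$ times an expected number of characters. Conditions (i), (ii) and (iii) then follow from Step 2, (5) and (6) respectively.

For independent $a,b$ we may use two independent shifts. This gives
$$\Pr[p_a\ge\tau,\ p_b\ge\tau]=4^{-k}\,\mathrm E|\mathcal L_a||\mathcal L_b|\le\mu^2<4^{-T}\beta\mu/2,$$
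contradicting Lemma 6. The argument used $O_\delta(T)$ levels. ∎

## D Upper Bounds on the Integrality Gap

For an invariant local assignment $F$ with values in $[-1,1]$, let
$$S_\rho(F)=\mathrm E\,F(a+e,x)F(a+e',y)$$
be its correlation across a random edge of $\mathcal I_{\eta,\rho}$. Write $\kappa_\rho=\frac2\pi\arccos\rho$.

**Theorem 9.** *For every $\rho\in(0,1)$ and $\varepsilon>0$ there is $C$ such that the following holds. If $\eta m\ge C$ and $F$ is invariant, $[-1,1]$-valued and of level at least $C/\eta$, then*
$$1-S_\rho(F)\ge\kappa_\rho\,(1-S_0(F))-\varepsilon.$$

### D.1 A cube of constant dimension

We use the following form of Majority is Stablest [MOO10, Theorem 4.4]. For every $\rho\in(0,1)$ and $\varepsilon>0$ there are $d$ and $\iota>0$ with this property. Let $f:\mathbb F_2^K\to[0,1]$ have mean $p$, and suppose that $\mathrm{Inf}_i^{\le d}(f):=\sum_{S\ni i,\,|S|\le d}\hat f(S)^2\le\iota$ for all $i$. Then
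$$\sum_S\rho^{|S|}\hat f(S)^2\le\Gamma_\rho(p)+\varepsilon.$$
Here $\Gamma_\rho(p)$ is the probability that two standard Gaussians of correlation $\rho$ both lie below their $p$-quantile $u$.

The standard formula for the derivative of $\Gamma_\rho$ in $\rho$ gives
$$p-\Gamma_{\cos\theta}(p)=\frac1{2\pi}\int_0^\theta\exp\Big(-\frac{u^2}{1+\cos\vartheta}\Big)d\vartheta.$$
This is concave in $\theta\in[0,\pi/2]$ and equals $p(1-p)$ at $\pi/2$. Hence $p-\Gamma_\rho(p)\ge\kappa_\rho\,p(1-p)$. After rescaling, there are $d$ and $\iota$ such that every $\phi:\mathbb F_2^K\to[-1,1]$ with all $\mathrm{Inf}_i^{\le d}(\phi)\le\iota$ satisfies
$$1-\sum_S\rho^{|S|}\hat\phi(S)^2\ge\kappa_\rho\big(1-(\mathrm E\phi)^2\big)-\varepsilon/2.\tag{7}$$

We need a version in which all the random vectors have exact weights. For a function $\phi$ on any cube, define
$$Y_\phi(z;y,w)=\tfrac12\,\phi(y)\big(\phi(y+z\wedge w)-\phi(y+(z+\mathbf 1)\wedge w)\big).$$
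We identify vectors with sets. Let $8$ divide $K$, and let $z\subseteq[K]$ have size $K/2$. Put $\Delta(z)=\mathrm E_{y,w}Y_\phi(z;y,w)$. Here $y$ is uniform, and $w$ is uniform among the sets that contain exactly half of $z$ and half of its complement.

**Lemma 10.** *For every $\rho\in(0,1)$ and $\varepsilon>0$ there is $\Lambda$ such that the following holds for all large $K$ divisible by $8$. Let $r$ be the largest odd integer with $r\le(1-\rho)K/2$. Every $\phi:\mathbb F_2^K\to[-1,1]$ satisfies*
$$1-\mathrm E_{y,\,|u|=r}\,\phi(y)\phi(y+u)\ \ge\ \kappa_\rho\big(1-(\mathrm E\phi)^2\big)-\varepsilon-\Lambda\,\mathrm E_{|z|=K/2}\Delta(z)^2.$$

**Proof:** *Case 1: $\mathrm{Inf}_i^{\le d}(\phi)\le\iota$ for all $i$.* The expectation on the left equals $\sum_S\lambda_{|S|}\hat\phi(S)^2$, where $\lambda_{|S|}=\mathrm E_u(-1)^{|S\cap u|}$. For fixed $j$ we have $\lambda_j\to\rho^j$ as $K\to\infty$.

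For $J\le j\le K/2$, match $J$ elements of $S$ with $J$ elements outside $S$. Swapping the first pair that $u$ splits reverses the sign. So $|\lambda_j|$ is at most the probability that no pair is split, which tends to $((1+\rho^2)/2)^J$. It follows that $\max_{j\le K/2}|\lambda_j-\rho^j|\to0$.

Since $r$ is odd, $\lambda_{K-j}=-\lambda_j$. Therefore $\lambda_j\le\rho^j+o(1)$ uniformly in $0\le j\le K$, and (7) proves the claim.

*Case 2: $\mathrm{Inf}_i^{\le d}(\phi)>\iota$ for some $i$.* Put $k(S,z)=\mathrm E_w(-1)^{|S\cap z\cap w|}$. Fourier expansion and the symmetry $z\leftrightarrow z+\mathbf 1$ give
$$\mathrm E_z(-1)^{z_i}\Delta(z)=\sum_S\hat\phi(S)^2\,\mathrm E_z(-1)^{z_i}k(S,z).$$
With $j=|S\cap z|$, the number $k(S,z)$ is the coefficient of $X^j$ in $(1-X^2)^{K/4}$, divided by $\binom{K/2}j$. It equals $1$ for $j\in\{0,K/2\}$, and is at most $4/K$ in absolute value otherwise. Thus
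$$k(S,z)=1_{S\cap z=\emptyset}+1_{\bar S\cap z=\emptyset}+O(1/K).$$

For any set $S$, let $\pi_S=\Pr[S\cap z=\emptyset]$. Then $\pi_S\le2^{-|S|}$, and $\pi_S=0$ if $|S|>K/2$. The quantity $\mathrm E_z(-1)^{z_i}1_{S\cap z=\emptyset}$ equals $\pi_S$ if $i\in S$. If $i\notin S$, it equals $-\pi_S|S|/(K-|S|)\ge-1/K$. Finally, $\pi_S\ge3^{-d}$ when $|S|\le d$ and $K$ is large. Therefore
$$\mathrm E_z(-1)^{z_i}\Delta(z)\ge3^{-d}\iota-O(1/K)\ge3^{-d}\iota/2.$$
With $\Lambda=4\cdot9^d/\iota^2$, the right side of the claimed inequality is negative, while the left side is non-negative. ∎

### D.2 Proof of Theorem 9

It suffices to prove the bound with $O(\varepsilon)$ in place of $\varepsilon$. We choose constants in the following order.

1. Take $\Lambda$ from Lemma 10, and an integer $R_0\ge2+2(1+\Lambda)/\varepsilon$.
2. Take $K$ to be a large multiple of $2^{2R_0+1}$. With $r$ as in Lemma 10, put $\rho'=1-2r/K\ge\rho$.
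3. Take $\delta$ with $\Lambda(2\delta)^{1/3}\le\varepsilon$, and take $\zeta$ from Theorem 7.
4. Take $L$ and $R$ large in terms of all of these.

Let $T$ be the least power of two with $T\ge L/\eta$.

**A smoothed assignment.** Let $\bar f(a,x)=\mathrm EF(a+e,x')$, where $e\sim\nu_\eta$ and $x'$ is $\sqrt{\rho/\rho'}$-correlated with $x$. This density depends only on the orbit $[a,x]$. Draw one $R$-estimate $f(a,x)$ for each orbit, with independent seeds. By (R4), $f$ is an invariant local assignment.

In a product of at most four densities, replacing them by their $R$-estimates changes the expectation by $O(1/R)$. This holds even if some of them coincide, because the terms with distinct sample indices are unbiased. In particular,
$$\mathrm Ef(a,x)f(a,y)=\begin{cases}S_\rho(F)+O(1/R)&\text{if $x,y$ are $\rho'$-correlated,}\\ S_0(F)+O(1/R)&\text{if $x,y$ are independent.}\end{cases}\tag{8}$$
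Apply Lemma 5 to $F(\cdot,x')$ for each $x'$, and average over $x'$ using (1). This shows that $f$ is $(T,12/L+O(1/R))$-smooth.

**An odd assignment.** Put $\bar g(a,z)=\mathrm E_{x,w\in Q}Y_{f_a}(z;x,w)$. This family of densities is invariant and odd. The shifts and the map $z\mapsto z+\mathbf 1$ generate a group that acts freely on the pairs $(a,z)$. Draw one $R$-estimate for each orbit of this group, and extend to an invariant odd assignment $g$.

By Lemma 4(a), for $e\sim\nu_{1/T}$,
$$\tilde{\mathrm E}\,\mathrm E\big(\bar g(a,z)-\bar g(a+e,z)\big)^2\le\mathrm E\big(Y_{f_a}-Y_{f_{a+e}}\big)^2\le4\,\mathrm E\big(f(a,x)-f(a+e,x)\big)^2.$$
So $g$ is $(T,\zeta)$-smooth, and Theorem 7 gives
$$\tilde{\mathrm E}\,\mathrm E_aU(\bar g_a)\le\delta+O(1/R).\tag{9}$$

**From $U$ to the $L_2$ norm.** Let $Z=\mathbb F_2^{R+1}$, with last basis vector $v$. Let the linear map $\lambda:Z\to Q$ send $v$ to $\mathbf 1$ and the other basis vectors to independent uniform points. Choose independent $x_i,w_i\in Q$ for $i\le R$. With constantly many queries we can read the functions $\phi_i(y)=f(a,x_i+\lambda(y)\wedge w_i)$ on all of $Z$. Put
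$$G(y)=\frac1{2R}\sum_i\mathrm E_{y'\in Z}\,\phi_i(y')\big(\phi_i(y'+y)-\phi_i(y'+y+v)\big).$$
The Fourier coefficient $\hat G(\chi)$ is the average of the $\hat\phi_i(\chi)^2$ if $\chi(v)=-1$, and is zero otherwise. These coefficients are non-negative and sum to at most $1$. Hölder's inequality gives $\|G\|_2^2\le U(G)^{1/3}$.

For fixed $a,\lambda,y$, the value $G(y)$ averages $R$ unbiased samples of $\bar g(a,\lambda(y))$, with independent seeds $(x_i,w_i)$. Except with probability $O(2^{-R})$, three uniform points of $Z$ are linearly independent modulo $v$. Their images under $\lambda$ are then independent and uniform. So the means of $\|G\|_2^2$ and $U(G)$ are within $O(1/R)$ of the corresponding quantities for $\bar g_a$. By (9) and Jensen's inequality,
$$\tilde{\mathrm E}\,\mathrm E_a\|\bar g_a\|_2^2\le(2\delta)^{1/3}+O(1/R).\tag{10}$$

**Restricting to a small cube.** Choose $a,x_0\in Q$ and a map $\pi:\mathbb F_2^m\to[K]$ uniformly. Read all $2^K$ values of
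$$\phi(y)=f(a,\ x_0+y\circ\pi).$$
We apply Lemma 10 to $\phi$ and take expectations. If $|u|=r$, then $u\circ\pi\sim\nu_{r/K}$. By (8), the left side therefore has mean $1-S_\rho(F)+O(1/R)$.

For the right side, take a uniformly random partition of $[K]$ into equal parts indexed by $\mathbb F_2^{2R_0+1}$. The bits of the index define sets $z,d_1,\dots,d_{R_0},w_1,\dots,w_{R_0}$. With $y$ uniform, Jensen's inequality gives
$$(\mathrm E\phi)^2\le\mathrm E\Big(\frac1{R_0}\sum_i\phi(y+d_i)\Big)^2,\qquad\mathrm E_z\Delta(z)^2\le\mathrm E\Big(\frac1{R_0}\sum_iY_\phi(z;y+d_i,w_i)\Big)^2.$$
Fix the partition and $y$. Then the vectors $z\circ\pi$, $w_i\circ\pi$ and $x_0+(y+d_i)\circ\pi$, for $i\le R_0$, are all independent and uniform in $Q$. So the off-diagonal terms of the two squares have means $S_0(F)+O(1/R)$ and $\tilde{\mathrm E}\,\mathrm E_a\|\bar g_a\|_2^2$ respectively. The diagonal terms change each bound by at most $2/R_0$. Using (10), we conclude that
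$$1-S_\rho(F)\ge\kappa_\rho(1-S_0(F))-\varepsilon-\Lambda(2\delta)^{1/3}-\frac{2(1+\Lambda)}{R_0}-O\Big(\frac{1+\Lambda}R\Big).$$
The total error is $O(\varepsilon)$. Each value of $g$ costs $O(R^2)$ values of $F$, so the argument used $O_{\rho,\varepsilon}(1/\eta)$ levels. ∎

### D.3 Proof of part 1 of Theorems 2 and 3

The cut $\{[a,x]:|x|>N/2\}$ is well defined. By the central limit theorem, its weight tends to $\frac1\pi\arccos\rho$ as $m\to\infty$, and the fraction of demand it cuts tends to $1/2$. This gives the stated bounds on $\mathsf{OPT}$.

A solution of the LP is an invariant local assignment $F$ with values $\pm1$. Its objective value is $(1-S_\rho(F))/2$.

**MAXIMUM CUT.** Let $F_\pm(a,x)=\frac12(F(a,x)\pm F(a,x+\mathbf 1))$. By (R1),
$$S_\rho(F)=S_{|\rho|}(F_+)-S_{|\rho|}(F_-),\qquad S_0(F_-)=0.$$
The quantity $S_{|\rho|}(F_+)$ is an average of squares of densities, so it is at least $-\varepsilon$ by Lemma 4(a). Theorem 9 gives $S_{|\rho|}(F_-)\le1-\kappa_{|\rho|}+\varepsilon$. The objective value is therefore at most
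$$1-\frac{\arccos|\rho|}\pi+\varepsilon=\frac{\arccos\rho}\pi+\varepsilon.$$

**BALANCED SEPARATOR.** Put $D_a=\mathrm E_xF(a,x)$. The demand constraint says that $\tilde{\mathrm E}\,\mathrm E_aD_a^2\le1/3$. By (1),
$$S_0(F)=\tilde{\mathrm E}\,\mathrm E_a(\mathrm E_{e\sim\nu_\eta}D_{a+e})^2\le1/3+\varepsilon.$$
By Theorem 9, the objective value is at least $\kappa_\rho/3-\varepsilon$. ∎

## E Feasible Solutions Below the Threshold

We prove parts 2 and 3 of Theorems 2 and 3 together. We may assume that $\varepsilon<1$. Put $\lambda=\varepsilon/4$ and $s=\lfloor\varepsilon/(4\eta)\rfloor$. In both parts, $t\ge2$ implies $\eta\le c$.

### E.1 The vector solution

Let $\psi(u)=u^2\big(\frac{1+u}2\big)^s$. For vertices $v=[a,x]$ and $v'=[a',x']$, define
$$G(v,v')=\sum_{i\in\mathbb F_2^m}\psi\big(\mathrm{bias}(a+a'+h_i)\big)\,\mathrm{bias}\big(x+(x')^i\big).$$
The polynomial $\psi$ has non-negative coefficients. So $\psi(\mathrm{bias}(a+a'))\,\mathrm{bias}(x+x')$ is a positive semidefinite kernel on $Q\times Q$, invariant under the group action. Its sum $G$ over the group is then well defined on orbits and positive semidefinite. Also $G(v,v)=1$. Our vectors are those with Gram matrix
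$$(1-\lambda)G+\lambda I.$$

On a random edge, the terms with $i\ne0$ have mean zero. Hence the mean of $G$ is $\rho\,\mathrm E\psi(\mathrm{bias}(e+e'))$. On $[-1,1]$ we have $1\ge\psi(u)\ge1-(2+s/2)(1-u)$, so this mean is within $(2s+8)\eta$ of $\rho$. For small $c$, the objective value is therefore within $\varepsilon$ of $(1-\rho)/2$.

On a random demand pair, $G$ has mean zero. So the vectors cut at least $1/2-2^{-N}\ge1/3$ of the demand.

### E.2 Approximately consistent distributions

Call $a,a'$ *near* if $|a+a'|\le N/10$. Distinct Hadamard codewords are at distance $N/2$, so at most one term of $G(v,v')$ comes from a near pair. By Parseval's identity, $\sum_i\mathrm{bias}(a+a'+h_i)^2=1$. The other terms therefore contribute at most $0.9^s$ in absolute value.

Let $S$ be a set of at most $t$ vertices, and let $\Omega\subseteq Q$ be the union of their cosets $[a]$. Sample $s$ coordinates independently. For $a,a'\in\Omega$, write $a\sim a'$ if they are near and agree on the sample.

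Call the sample *bad* if two points of $\Omega$ at distance in $(N/10,N/5]$ agree on it. Each pair of cosets has at most one difference of weight at most $N/5$. So the sample is bad with probability at most
$$\xi=t^2\,0.9^s.$$
If the sample is not bad, then $\sim$ is an equivalence relation. Each class meets each coset at most once, and translation by $\mathrm{Had}$ permutes the classes freely. We call an orbit of classes a *cluster*.

The distribution $D(S)$ on $\{\pm1\}^S$ is defined as follows.

1. If the sample is bad, output independent uniform signs.
2. Otherwise choose, uniformly and independently for each cluster, one of its classes, a sign $\omega$, and two coordinates $j,j'$.
3. Write each vertex as $[a,x]$, with $a$ in a chosen class. Give it the value $\omega\,(-1)^{x(0)+a(j)+a(j')}$.

Suppose that $v,v'$ have near representatives $(a,x)$ and $(a',x')$. These agree on the sample with probability $\big(\frac{1+\mathrm{bias}(a+a')}2\big)^s$. If they do and the sample is not bad, the two values have correlation $\mathrm{bias}(a+a')^2\,\mathrm{bias}(x+x')$. Values in different clusters are uncorrelated. So every pairwise correlation under $D(S)$ is within $2\xi$ of $G(v,v')$.

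If $S'\subseteq S$, a sample that is not bad for $S$ is not bad for $S'$, and it gives the same distribution on $S'$. Thus $D(S)|_{S'}$ and $D(S')$ are within total variation distance $\xi$.

### E.3 Correction step

**Sherali-Adams rounds.** For $|U|\le t$, let $M(U)$ be the mean of $\prod_{v\in U}y_v$ under $D(U)$. For pairs, use instead $M(\{v,v'\})=G(v,v')$. If $U\subseteq S$, then $M(U)$ is within $2\xi$ of the corresponding moment of $D(S)$. Consider the function
$$\lambda+(1-\lambda)\sum_{U\subseteq S}M(U)\prod_{v\in U}y_v$$
on $\{\pm1\}^S$. It has mean $1$, and it is at least $\lambda-2^{t+1}\xi$.

If $t\le c/\eta$ and $c$ is small, then $s\ge\varepsilon t/(8c)$, and so $2^{t+1}\xi\le\lambda$. These functions are then probability densities with respect to the uniform measure. They are exactly consistent, because taking a marginal deletes the monomials that contain a removed variable. Their second moments form the matrix $(1-\lambda)G+\lambda I$. This proves part 2.

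**Local $\ell_1$-embeddability.** If $t\le2^{c/\eta}$ and $c$ is small, then $s\ge\varepsilon\log_2t/(8c)$, and so $2t^2\xi\le\lambda$. For distinct $v,v'\in S$ put
$$E_{vv'}=\frac{1-\lambda}\lambda\Big(G(v,v')-\mathrm E_{D(S)}[y_vy_{v'}]\Big).$$
Then $|E_{vv'}|\le t^{-2}$, so $1+\sum_{\{v,v'\}\subseteq S}E_{vv'}y_vy_{v'}$ is a probability density. Mix it, with weight $\lambda$, into $D(S)$. The second moments of the mixture are exactly the entries of $(1-\lambda)G+\lambda I$ on $S$. This proves part 3, and completes the proofs of Theorems 2 and 3. ∎
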